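# On the Limits of Simulation-based Bias Reduction for Parametric Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bias of an estimator can often be reduced by matching it to its average over $H$ simulated samples. The main theorem of Guerrier, Karemera, Orso and Victoria-Feser (arXiv:2002.08757) asserts that the resulting estimator is exactly unbiased once the sample size $n$ is large enough. We cannot give a simpler proof of this theorem, because it is false. We give instead a short counterexample that satisfies all the assumptions of that paper and whose bias has exact order $(nH)^{-1}+n^{-2}$. We then prove a corrected theorem, valid in any dimension, by a short argument without induction. It gives exact unbiasedness under two further conditions, neither of which can be omitted, and otherwise a rate that the counterexample attains. Finally, in logistic regression, with or without a random intercept, every estimator fails to have the asserted property at almost every parameter value.

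## 1. Introduction

When the bias of an estimator $\tilde\theta$ of $\theta_0$ cannot be calculated, simulation offers a way to reduce it. One averages the estimator over $H$ samples simulated at a trial parameter, and takes for $\hat\theta$ the trial value at which this average equals $\tilde\theta$. This is a case of indirect inference (Gouriéroux et al., 1993), and $\hat\theta$ is the fixed point sought by the iterative bootstrap of Kuk (1995). Theorem 1 of Guerrier et al. (2020a), henceforth GKOV, asserts that under Assumptions A and B below, for every $H\ge1$,

$$\mathbb E[\hat\theta]=\theta_0\quad\text{for all sufficiently large } n. \tag{1}$$

They call this a bias of order $\mathcal O(0)$.

**Assertion (1) is false.** Let $X_i=\theta U_i$, with the $U_i$ independent and uniform on $[1/2,3/2]$. Take $\Theta=[1/4,4]$ and $\theta_0=1$, and let $\tilde\theta$ be the sample mean. Its bias is identically zero, so Assumptions A and B hold. If $\bar W$ is the mean of the $nH$ simulated uniforms, the matching equation is $\tilde\theta=\theta\bar W$. Its unique root $\hat\theta=\tilde\theta/\bar W$ always lies in $[1/3,3]$. By independence and the strict Jensen inequality,

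$$\mathbb E[\hat\theta]=\mathbb E[1/\bar W]>1/\mathbb E[\bar W]=\theta_0\qquad\text{for all } n,H\ge1. \tag{2}$$

This is a complete disproof. The rest of the paper shows that (1) is not rescued by fixing the seeds or by simulating without error, and establishes a statement that can replace it.

Much of what we find agrees with earlier work. Gouriéroux et al. (2000), Forneron and Ng (2018) and Guerrier et al. (2019) study the bias of $\hat\theta$ through asymptotic expansions. The closest precedent for (2) is the normal variance example of Forneron and Ng (2018), where the estimator is also a biased ratio of independent variables. Our bounded variables keep the root inside a compact parameter set, as GKOV require. Exact unbiasedness for an affine bias function, without simulation error, appears in MacKinnon and Smith (1998).

Later papers by the authors of GKOV and their collaborators claim exact unbiasedness only for affine bias functions, and give polynomial rates otherwise. Guerrier et al. (2020b) do so for finite $H$, where (2) shows that an affine bias is not enough. Zhang et al. (2022) use the exact expectation in place of the simulated average, and (2) does not affect their statement.

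Section 2 gives the notation and assumptions, and Section 3 states the results. Section 4 treats the binary response models considered by GKOV. Proofs are in the appendices.

## 2. Mathematical Setup

We observe a sample of size $n$ from $F_{\theta_0}$, where $\theta_0\in\Theta\subset\mathbb R^p$ and $p$ may depend on $n$. Dependence on $n$ is suppressed in the notation, and $\|\cdot\|$ is the Euclidean norm. Put

$$\pi(\theta):=\mathbb E_\theta[\tilde\theta],\qquad b(\theta):=\pi(\theta)-\theta,\qquad v:=\tilde\theta-\pi(\theta_0).$$

The seeds $\omega=(\omega_1,\dots,\omega_H)$ are independent, identically distributed and independent of the data. Seed $\omega_h$ generates a sample from $F_\theta$ for each $\theta$. On this sample the initial estimator takes the value $\tilde\theta^*_h(\theta)$, which is jointly measurable in $(\theta,\omega_h)$. Put

$$\pi^*(\theta):=\frac1H\sum_{h=1}^H\tilde\theta_h^*(\theta),\qquad v^*(\theta):=\pi^*(\theta)-\pi(\theta).$$

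Thus $\mathbb E[v^*(\theta)]=0$ for each fixed $\theta$. The estimator of GKOV is a root $\hat\theta\in\Theta$ of

$$\pi^*(\hat\theta)=\tilde\theta. \tag{3}$$

We allow $H$ to depend on $n$. We also allow $H=\infty$, meaning that $\pi^*=\pi$ and $1/H=0$.

The first four assumptions restate those of GKOV.

**Assumption A.** *The true value $\theta_0$ is an interior point of the compact set $\Theta$.*

**Assumption B.** *The function $b$ is of class $C^1$ on $\Theta$. For some $\beta>0$, $\|b(\theta)\|_\infty=\mathcal O(n^{-\beta})$ and $p=o(n^{2\beta})$.*

We take the bound on $b$ to be uniform in $\theta$. This is the stronger reading, so our counterexamples also cover the pointwise one.

**Assumption C.** *Under each $F_\theta$, the estimator $\tilde\theta$ has finite variance. For some $\alpha>0$, $\|\tilde\theta-\pi(\theta)\|_\infty=\mathcal O_{\rm p}(n^{-\alpha})$ and $p=o(n^{2\alpha})$.*

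**Assumption D.** *For a continuous nonsingular matrix function $\Sigma$ and every unit vector $u$, the variable $\sqrt n\,u^T\Sigma(\theta_0)^{-1/2}(\tilde\theta-\theta_0)$ is asymptotically standard normal.*

GKOV do not require C and D for (1). We list them to show that adding them does not help. The corrected theorem replaces B, C and D by the next two assumptions, whose constants may depend on $n$, $p$ and $H$.

**Assumption E.** *The function $\pi$ is differentiable at $\theta_0$, with Jacobian $J$. There are finite constants $K$ and $\kappa$ such that, for all $\theta,\theta'\in\Theta$,*

$$\|\theta-\theta'\|\le K\|\pi(\theta)-\pi(\theta')\|,\qquad \|\pi(\theta)-\pi(\theta_0)-J(\theta-\theta_0)\|\le\kappa\|\theta-\theta_0\|^2 .$$

The first inequality quantifies identifiability. It holds with $K=2$ if $b$ is $\tfrac12$-Lipschitz. The second holds with $\kappa=\mathcal O(n^{-1})$ if $\Theta$ is convex and the second derivative of $b$ is uniformly $\mathcal O(n^{-1})$ in operator norm. Consistency of $\tilde\theta$ is not required.

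**Assumption F.** *We have $\mathbb E\|v\|^2\le\sigma^2<\infty$. There are random variables $S$ and $L$, with $\mathbb E[S^2]\le\tau^2<\infty$ and $\mathbb E[L^2]\le\lambda^2$, such that for all $\theta,\theta'\in\Theta$,*

$$\|v^*(\theta)\|\le S,\qquad \|v^*(\theta)-v^*(\theta')\|\le L\|\theta-\theta'\|.$$

*The value $\lambda=\infty$ means that the second inequality is not imposed.*

For smooth simulators in fixed dimension, the natural size of $\tau^2$ and $\lambda^2$ is $(nH)^{-1}$. Suppose, for example, that $\Theta$ is a ball and that $\tilde\theta_1^*-\pi$ has expected squared norm $\mathcal O(n^{-1})$ in the $L^2$ Sobolev space of some order $k>1+p/2$. Averaging $H$ independent centered copies divides this expectation by $H$, and the Sobolev embedding into $C^1$ then supplies $S$ and $L$.

## 3. Main Results

Our first result extends (2) and determines the order of the bias.

**Theorem 1.** *Let $X_i=\theta U_i$, with the $U_i$ independent and uniform on $[1/2,3/2]$, and let $\Theta=[1/4,4]$ and $\theta_0=1$. Fix $c\in[0,1/2]$ and take $\tilde\theta=\bar X^{\,1-c/n}$. Then Assumptions A to D hold, and (3) always has a unique root, which is interior to $\Theta$. For all $n\ge1$ and $1\le H\le\infty$,*

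$$\frac1{162}\left(\frac1{nH}+\frac c{n^2}\right)\le\mathbb E[\hat\theta]-\theta_0\le\frac1{nH}+\frac c{n^2}. \tag{4}$$

*If $H$ is finite, then also $\mathbb E[\hat\theta\mid\omega]\ne\theta_0$ for all $n$, almost surely.*

The proof is in Appendix A. When $c>0$, no choice of $H=H_n$ yields (1). The last assertion covers the reading of (1) in which the seeds are held fixed.

Under the assumptions of GKOV alone, even the order of the bias need not improve.

**Proposition 1.** *Let $H=\infty$, and let $\hat\theta$ solve (3) almost surely. Under Assumptions A and B,*

$$\|\mathbb E[\hat\theta]-\theta_0\|=\mathcal O(p^{1/2}n^{-\beta}).$$

*For each $\beta>1/2$, there is an example with $p=1$, satisfying Assumptions A to D, in which $n^\beta(\mathbb E[\hat\theta]-\theta_0)$ has a positive limit.*

The proof is in Appendix B. These examples locate three invalid steps in Appendix A of GKOV.

1. The simulation error evaluated at $\hat\theta$ is treated as having mean zero, although $\hat\theta$ depends on the seeds. In (2), $\mathbb E[v^*(\hat\theta)]=1-\mathbb E[1/\bar W]<0$.
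2. The order of the derivative of $b$ is inferred from the order of $b$. In the example of Proposition 1, these orders are $n^{1/2-\beta}$ and $n^{-\beta}$, respectively.
3. The root mean square of $\hat\theta-\theta_0$ is assigned the order of its mean, and this step drives the induction. In (2), the mean is at most $1/n$, while conditioning on the seeds shows that the variance is at least $1/(27n)$.

We now give the corrected theorem. It allows approximate roots, since (3) need not have a solution in $\Theta$.

**Theorem 2.** *Suppose that Assumptions A, E and F hold. Let $\hat\theta$ be a measurable $\Theta$-valued function of the data and the seeds, with $\mathbb E\|\pi^*(\hat\theta)-\tilde\theta\|^2\le\varepsilon^2$. Then*

$$\|\mathbb E[\hat\theta]-\theta_0\|\le K^3\kappa(\sigma+\tau+\varepsilon)^2+K\min\{\tau,\;2K\lambda(\tau+\varepsilon)\}+K\varepsilon, \tag{5}$$

*where the minimum is $\tau$ if $\lambda=\infty$.*

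The three terms account for the curvature of $\pi$, the dependence of $\hat\theta$ on the seeds, and the error in solving (3). The proof, in Appendix C, compares $\hat\theta$ with the same estimator computed from the same data and fresh seeds. This use of an independent copy is borrowed from symmetrization and stability arguments (see, for example, Bousquet and Elisseeff, 2002). It removes the need for a stochastic expansion of $\hat\theta$.

**Corollary 1.** *In the setting of Theorem 2, suppose that (3) holds almost surely.*

*(i) If $b$ is affine and $v^*(\theta)$ does not depend on $\theta$, then $\mathbb E[\hat\theta]=\theta_0$.*

*(ii) If $K=\mathcal O(1)$, $\kappa=\mathcal O(n^{-1})$, $\sigma^2=\mathcal O(p/n)$ and $\tau^2+\lambda^2=\mathcal O\{p/(nH)\}$, then*

$$\|\mathbb E[\hat\theta]-\theta_0\|=\mathcal O\left(\frac p{nH}+\frac p{n^2}\right).$$

Part (i) recovers the conclusion of GKOV. Its second condition is automatic when $H=\infty$, which is the known affine case. Neither condition can be omitted. In Theorem 1, the choice $c=0$, $H<\infty$ violates only the second, and the choice $c>0$, $H=\infty$ violates only the first.

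The example of Theorem 1 also satisfies the hypotheses of (ii), as checked in Appendix C. Hence the dependence on $n$ and $H$ in (ii) cannot be improved. We make no such claim for the dependence on $p$.

## 4. Application to Binary Response Models

GKOV apply their theorem to logistic regression, with and without a random intercept. Let $\ell(z)=1/(1+e^{-z})$, and let $Z_1,\dots,Z_m$ be independent standard normal variables. Given these, the $n$ binary responses are independent, with

$$\Pr(Y_{ij}=1\mid Z)=\ell(x_{ij}^T\gamma+sZ_i),$$

where the covariates $x_{ij}\in\mathbb R^q$ are fixed. The parameter is $\theta=\gamma$ in the ordinary model, where $s=0$, and $\theta=(\gamma,s^2)$ in the random intercept model.

**Proposition 2.** *Fix $q$ and either model. For each $n$, choose any design and any integrable estimator $\hat\theta_n$, which may use seeds independent of the data. Then, for Lebesgue-almost every $\theta_0$, we have $\mathbb E[\hat\theta_n]\neq\theta_0$ for every $n$.*

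The proof, in Appendix D, adapts the classical argument that only polynomials in a binomial probability can be estimated without bias (Lehmann and Casella, 1998, Chapter 2). A related obstruction for compact parameter sets is given by Somekh-Baruch et al. (2018).

In these models, then, no choice of initial estimator, of $H$ or of numerical solver gives (1) outside a null set of parameters. This does not contradict the simulations of GKOV, which show a small bias but cannot show that it is zero.

For finite $H$, the simulated average takes finitely many values, so the relevant form of Theorem 2 has $\lambda=\infty$ and allows $\varepsilon>0$. Its constants depend on the design and the initial estimator, and we do not evaluate them here.

## Appendix A. Proof of Theorem 1

Put $r=1-c/n\in[1/2,1]$. Let $W$ be the mean of $n$ independent uniforms on $[1/2,3/2]$, so that $\mathbb E[W]=1$ and $\operatorname{Var}(W)=1/(12n)$.

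*The assumptions.* Assumption A is clear. Under $F_\theta$ we have $\tilde\theta=(\theta W)^r$ with $\theta W\in[1/8,6]$. On this interval, $|x^r-x|\le C/n$ for an absolute constant $C$, so $|\tilde\theta-\theta W|\le C/n$. Hence the smooth function $b(\theta)=\theta^r\mathbb E[W^r]-\theta$ satisfies B with $\beta=1$. The same bound and the central limit theorem give C and D, with $\alpha=1/2$ and $\Sigma(\theta)=\theta^2/12$.

*The root.* Let $W_0$ be the observed copy of $W$, and $W_1,\dots,W_H$ the simulated copies. Write $\langle f\rangle=H^{-1}\sum_{h=1}^H f(W_h)$ for finite $H$, and $\langle f\rangle=\mathbb E[f(W)]$ for $H=\infty$. Define

$$\bar W=\langle x\rangle,\qquad M=\langle x^r\rangle^{1/r},\qquad V=\langle(x-\bar W)^2\rangle .$$

Then $\bar W,M\in[1/2,3/2]$, and

$$\mathbb E[(\bar W-1)^2]=\frac1{12nH},\qquad \mathbb E[V]=\frac{1-1/H}{12n}.$$

Equation (3) reads $(\theta M)^r=W_0^r$. Its unique root is $\hat\theta=W_0/M\in[1/3,3]$, so $\mathbb E[\hat\theta\mid\omega]=1/M$.

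For finite $H$, the variable $M$ is strictly increasing in $W_1$, which has a density and is independent of the other copies. Thus $\Pr(M=1)=0$. A countable union over $n$ proves the last assertion of the theorem.

*The bias.* Since $\mathbb E[\bar W]=1$,

$$\mathbb E[\hat\theta]-1=\mathbb E\left[\frac{(\bar W-1)^2}{\bar W}\right]+\mathbb E\left[\frac{\bar W-M}{M\bar W}\right]. \tag{6}$$

The first term lies between $1/(18nH)$ and $1/(6nH)$.

For the second term, note that on $[1/2,3/2]$ we have $1/2\le x^{r-2}\le3$ and $3/4\le x^{r-1}\le3/2$. Expand $x^r$ about $\bar W$ with a second-order remainder and apply $\langle\cdot\rangle$. The linear term vanishes, leaving

$$\tfrac14r(1-r)V\le\bar W^r-M^r\le\tfrac32r(1-r)V.$$

By the mean value theorem, $\bar W^r-M^r=r\zeta^{r-1}(\bar W-M)$ for some $\zeta\in[1/2,3/2]$. Therefore

$$\frac{cV}{6n}\le\bar W-M\le\frac{2cV}n .$$

As $1/4\le M\bar W\le9/4$, the second term of (6) lies between $c(1-1/H)/(162n^2)$ and $2c/(3n^2)$. Adding the bounds for the two terms, and using $c/(n^2H)\le1/(nH)$, gives (4). ∎

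## Appendix B. Proof of Proposition 1

Taking expectations in $\hat\theta+b(\hat\theta)=\tilde\theta$ gives

$$\mathbb E[\hat\theta]-\theta_0=b(\theta_0)-\mathbb E[b(\hat\theta)]. \tag{7}$$

The right side has norm at most $2p^{1/2}\sup_\theta\|b(\theta)\|_\infty$, which proves the upper bound.

For the example, let $X_i=\theta+e_i$, with the $e_i$ independent and uniform on $[-1,1]$. Take $\Theta=[-3,3]$, $\theta_0=0$ and

$$\tilde\theta=\bar X+n^{-\beta}\cos(\sqrt n\,\bar X).$$

By symmetry and the central limit theorem,

$$b(\theta)=n^{-\beta}\phi_n\cos(\sqrt n\,\theta),\qquad \phi_n:=\mathbb E[\cos(\sqrt n\,\bar e)]\to\phi:=e^{-1/6}.$$

Assumptions A and B follow. Assumptions C and D hold because $|\tilde\theta-\bar X|\le n^{-\beta}=o(n^{-1/2})$.

For $n\ge2$ we have $|b'|\le n^{1/2-\beta}<1$, so $\theta\mapsto\theta+b(\theta)$ is an increasing bijection of $\mathbb R$. The unique root of (3) satisfies $|\hat\theta-\bar X|\le2n^{-\beta}$. It therefore lies in $\Theta$, and $\sqrt n(\hat\theta-\bar X)\to0$ uniformly. By (7),

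$$n^\beta\,\mathbb E[\hat\theta]=\phi_n\left\{1-\mathbb E[\cos(\sqrt n\,\hat\theta)]\right\}\to\phi(1-\phi)>0. \qquad ∎$$

## Appendix C. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Put $\Delta=\hat\theta-\theta_0$ and $\rho=\pi^*(\hat\theta)-\tilde\theta$. By definition,

$$\pi(\hat\theta)-\pi(\theta_0)=v-v^*(\hat\theta)+\rho. \tag{8}$$

The first inequality of Assumption E and Minkowski's inequality give

$$\mathbb E\|\Delta\|^2\le K^2(\sigma+\tau+\varepsilon)^2.$$

Applying the same inequality of Assumption E to $\theta_0+tu$ and $\theta_0$, and letting $t\to0$, gives $\|u\|\le K\|Ju\|$ for every $u\in\mathbb R^p$. Now take expectations in (8). Since $\mathbb E[v]=0$, the second inequality of Assumption E yields

$$\|\mathbb E\Delta\|\le K\|J\,\mathbb E\Delta\|\le K\left\{\kappa\,\mathbb E\|\Delta\|^2+\|\mathbb E[v^*(\hat\theta)]\|+\varepsilon\right\}. \tag{9}$$

Clearly $\|\mathbb E[v^*(\hat\theta)]\|\le\tau$, which completes the proof if $\lambda=\infty$.

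If $\lambda<\infty$, let $\hat\theta'$ be the same estimator computed from the same data and an independent copy of $\omega$. Since $\hat\theta'$ is independent of $\omega$, Fubini's theorem gives $\mathbb E[v^*(\hat\theta')]=0$, where $v^*$ still uses the original seeds.

The vector $\pi(\hat\theta)-\tilde\theta=\rho-v^*(\hat\theta)$ has $L^2$ norm at most $\tau+\varepsilon$, and $\pi(\hat\theta')-\tilde\theta$ has the same distribution. By Assumption E, $\hat\theta-\hat\theta'$ therefore has $L^2$ norm at most $2K(\tau+\varepsilon)$. The Cauchy–Schwarz inequality gives

$$\|\mathbb E[v^*(\hat\theta)]\|=\|\mathbb E[v^*(\hat\theta)-v^*(\hat\theta')]\|\le\mathbb E\big[L\|\hat\theta-\hat\theta'\|\big]\le2K\lambda(\tau+\varepsilon).$$

Substitution in (9) proves (5). ∎

*Proof of Corollary 1.* With $\varepsilon=0$, the bound (5) is at most $K^3\kappa(\sigma+\tau)^2+2K^2\lambda\tau$. For (i), take $\kappa=\lambda=0$. For (ii), substitute the stated orders. ∎

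It remains to check that the example of Theorem 1 satisfies the hypotheses of (ii). There $\pi(\theta)=\theta^r\mathbb E[W^r]$, so $\pi'\ge1/8$ and $|\pi''|\le12c/n$ on $\Theta$. We may thus take $K=8$ and $\kappa=6c/n$.

The map $x\mapsto x^r$ is $\tfrac32$-Lipschitz on $[1/2,3/2]$, so $\sigma^2:=\operatorname{Var}(W^r)=\mathcal O(n^{-1})$. Finally, $v^*(\theta)=\theta^r(M^r-\mathbb E[W^r])$. We may take $S=L=4|M^r-\mathbb E[W^r]|$, which gives $\tau^2=\lambda^2=16\sigma^2/H$.

## Appendix D. Proof of Proposition 2

Fix $n$. For $y\in\{0,1\}^n$, let $t(y)$ be the first coordinate of the estimator on the data $y$, averaged over the seeds. It is finite, because the estimator is integrable and every $y$ has positive probability. The expectation of that coordinate is

$$g(\theta)=\sum_y t(y)P_\theta(y),\qquad P_\theta(y)=\mathbb E\prod_{i,j}\ell\left\{(2y_{ij}-1)(x_{ij}^T\gamma+sZ_i)\right\}.$$

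These formulas define a continuous function for all $\gamma\in\mathbb R^q$ and $s\geq0$, and $|g|\le\max_y|t(y)|$.

Fix every coordinate of $\theta$ except $\gamma_1$. On the strip $|\operatorname{Im}z|<\pi/2$ we have $\operatorname{Re}e^{-z}>0$, so $\ell$ is holomorphic and bounded by $1$ there. The integrand defining $P_\theta(y)$ is therefore holomorphic and bounded by $1$ for $\gamma_1$ in a strip that does not depend on $Z$. Hence $g$ is real analytic in $\gamma_1\in\mathbb R$.

Since $g$ is bounded, the analytic function $\gamma_1\mapsto g(\theta)-\gamma_1$ is not identically zero, so it has at most countably many zeros. By Fubini's theorem, the closed set $\{\theta:g(\theta)=\gamma_1\}$ has Lebesgue measure zero. The union of these sets over $n$ also has measure zero, and outside it $\hat\theta_n$ is biased for every $n$. ∎
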